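# Testing Consistent Estimability of the Effect of a Continuous Action

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the effect of setting a single real-valued variable to a given value can be estimated consistently in the presence of unmeasured variables. We assume continuous structural equations, mechanisms with densities, and a positive observed density on $\mathbb R^n$ with continuous marginals. Under these assumptions the closed-form expressions of Galles and Pearl yield consistent estimators. We show that this guarantee cannot be extended to all identifiable effects. In one diagram with four observed variables the effect is identifiable, yet every estimator is inconsistent in some model, even if equations and densities must be infinitely differentiable. We give a necessary and sufficient graphical condition, testable in polynomial time, for an identifiable effect to have a consistent estimator.

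## 1 Introduction

Suppose that we have watched an operator adjust a knob for many years, and now wish to fix that knob at one position. The operator responded to some quantities that were never recorded, but a diagram of the plant tells us that the effect of the knob is identifiable. All combinations of readings have positive density, and all mechanisms are smooth. Is there a procedure whose predictions converge to the truth as the records accumulate?

[Galles and Pearl, 1995] treat this question as equivalent to identifiability, and give four graphical conditions that lead to closed-form expressions for the effect of a single action. For variables with finite domains the equivalence is correct. Later work found identifiable effects beyond the four conditions and characterized them all [Tian and Pearl, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2006].

We show that, for real-valued variables, this enlargement loses the statistical guarantee. The expressions of Galles and Pearl can be estimated consistently under continuity and positivity, whereas some of the newly identified effects cannot be estimated by any method. The obstruction is a graphical configuration that we call a *trap*. Both directions of the resulting criterion hold for all identifiable effects of a single action, with arbitrary mediators and any set of outcomes. The criterion is the same whether we assume continuity or infinite differentiability.

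The closest earlier impossibility result is that of [Robins and Ritov, 1997], who rule out *uniformly* consistent estimation in the presence of a continuous confounder; see also [Aronow *et al.*, 2021]. [Maclaren and Nicholson, 2019] stress that identified effects may be discontinuous in the observed distribution. These phenomena already occur for back-door adjustment, and they are compatible with convergence in each fixed model. Our lower bound excludes such convergence, however slow. Continuity and positivity were used for identification at individual values in [Gill and Robins, 2001], and [Chen, 2026] suggests that they may also support estimation. We determine where our version of these assumptions does so. For a binary action, estimators in our four-variable example are developed in [Guo *et al.*, 2025].

Our proofs borrow the factorization of Tian and Pearl, the parity constructions of the completeness proofs, and the idea of Robins and Ritov of hiding a dependence below the resolution of the sample.

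## 2 Notation and Technical Background

### 2.1 Regular theories and estimability

A diagram $G$ has $n$ observed nodes $V$, acyclic arrows, and dashed arcs. A causal theory assigns an unobserved variable to each arc and a private disturbance to each node, all independent. The real value $v_i$ of node $i$ is a function $f_i$ of its parents, the variables on its arcs, and its disturbance. The action variable is a node $X$, with value $x$. Its effect on a set $Y\subseteq V\setminus\{X\}$ is written $P(y|\hat x)$.

**Definition 1** *(regular theory) A theory is* regular *if*

(i) *each $f_i$ is continuous in the observed parents;*

(ii) *given its parents and arc variables, each node $i$ has a density $k_i$, called its mechanism;*

(iii) *the observed distribution has a density $p>0$ on $\mathbb R^V$ whose marginals $\int p\,dv_{V\setminus J}$, $J\subseteq V$, are all finite and continuous.*

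*It is* smooth *if "continuous" can be replaced by "$C^\infty$" in (i) and (iii).*

By (i), $P(y|\hat x)$ is weakly continuous in $x$.

**Definition 2** *(estimability) The effect at $x_0$ is* estimable *over a class of theories if there are estimators $\hat P_N$, based on $N$ independent observations of $V$, such that*
$$\int u\,d\hat P_N\to E[u(Y)\mid do(x_0)]$$
*in probability, for every bounded continuous $u$ and every theory in the class.*

### 2.2 Districts and chains

A *district* of a set $R\subseteq V$ is a connected component of the dashed arcs in the induced diagram $G[R]$. The set $An(R)$ of ancestors includes $R$. Throughout, $D$ is the set of ancestors of $Y$ in $G[V\setminus\{X\}]$.

Put $Q[R]=E\prod_{i\in R}k_i$, averaging over the arc variables. This function involves only $R$ and its parents. It is finite almost everywhere, and positive almost everywhere because $Q[V]=p$ almost everywhere. Independence and Tonelli's theorem give the two rules of [Tian and Pearl, 2002]:

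- $Q[R]$ is the product of $Q[C]$ over the districts $C$ of $R$.
- $Q[R']=\int Q[R]\,dv_{R\setminus R'}$ if $R'$ contains its own ancestors in $G[R]$.

The density of $D$ under $do(x)$ is $Q[D]$. We use the following characterization [Shpitser and Pearl, 2006, Huang and Valtorta, 2006].

> The effect of $X$ on $Y$ is identifiable in $G$ if and only if every district $C$ of $D$ is reached from $R=V$ by alternately replacing $R$ with the ancestors of $C$ in $G[R]$ and with the district of $R$ containing $C$.

Fix a topological order that lists $An(X)$ first. A *chain* on $R$ is a family of almost everywhere positive conditional densities $q_i(v_i|v_{<i})$, $i\in R$. Two operations produce a chain on $R'\subseteq R$. *Selection* keeps the members indexed by $R'$. *Marginalization* produces the chain $q'$ whose partial products are
$$\prod_{j\in R'_{\le i}}q'_j=\int\prod_{j\in R_{\le i}}q_j\;dv_{(R\setminus R')_{\le i}}. \tag{1}$$

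Let $q_i^R=Q[R_{\le i}]/Q[R_{<i}]$. By the two rules, passing to a union of districts acts on $q^R$ by selection, and passing to an ancestral subset acts by marginalization. Hence, if the effect is identifiable, these operations compute $Q[D]$ almost everywhere from the observed chain $p(v_i|v_{<i})$. By weak continuity, **the observed distribution of a regular theory then determines $P(y|\hat x)$ at every $x$.**

**Lemma 1** *Both operations preserve local convergence in measure of chains. This remains true in the other coordinates when $v_X$ is frozen, provided $X\notin R$.*

**Proof.** Only marginalization needs an argument. From any subsequence, pass to one converging almost everywhere. For almost all values outside $R$, the integrand of (1) is a probability density converging almost everywhere to a probability density. By Scheffé's lemma it converges in $L^1$, and so do its marginals. Thus the partial products, and their ratios $q'_i$, converge locally in measure. If $X\notin R$, no integral is taken over $v_X$. □

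## 3 A Graphical Criterion for Testing Estimability

Let $S$ be the district of $An(X)$ that contains $X$. Call a district of $D$ *exposed* if it contains a child of $X$.

**Definition 3** *(trap) A* trap *for an exposed district $C$ is a set $F\supseteq C\cup S$ such that $F$ is connected by the dashed arcs of $G[F]$, and every node of $F$ is an ancestor of $C\cup S$ in $G[F]$.*

**Theorem 1** *Let the effect of $X$ on $Y$ be identifiable in $G$, and fix $x_0\in\mathbb R$. The following are equivalent:*

1. *$G$ has no trap.*
2. *The effect at $x_0$ is estimable over the regular theories.*
3. *The effect at $x_0$ is estimable over the smooth theories.*

*When they hold, some estimator converges almost surely in total variation in every regular theory.*

For example, the "napkin" diagram [Pearl and Mackenzie, 2018] is
$$W\to Z\to X\to Y,\qquad X\leftrightarrow W\leftrightarrow Y.$$
Its effect is identified, almost everywhere, by
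$$p(y|\hat x)=\frac{\int p(x,y|z,w)\,p(w)\,dw}{\int p(x|z,w)\,p(w)\,dw}.$$
Here $S=\{W,X\}$ and $C=\{Y\}$. The set $\{W,X,Y\}$ is a trap, so the effect is not estimable.

A dashed path from $X$ to one of its children does not always create a trap. In
$$W\to X\to M\to Y\leftarrow A,\qquad X\leftrightarrow A\leftrightarrow W\leftrightarrow M,$$
the effect is identifiable, $S=\{X\}$, and the only exposed district is $\{M\}$. A trap would have to contain $A$, which is an ancestor of neither. This effect is estimable.

**Proof of Theorem 1**

Statement 2 implies statement 3. We first show that the absence of traps is sufficient for statement 2, and then that it is necessary for statement 3.

### 3.1 Sufficiency

If $X\notin An(Y)$, the effect is $p(y)$, and the kernel estimator below suffices. Otherwise, let $C$ be an exposed district. Starting from $R=V$, repeat the following steps until $R$ stops changing:

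(a) Keep only the ancestors of $C\cup S$ in $G[R]$.

(b) Keep only the districts of $R$ that meet $C\cup S$.

Call the result $R^*$. Every trap for $C$ survives both steps, and $R^*$ is itself a trap if it is connected by dashed arcs. Thus $C$ has no trap exactly when $C$ and $S$ lie in different districts of $R^*$.

We claim that this reduction can be carried out on the shorter chain $(q_i^R)_{i\in R\setminus S}$. Step (b) is a selection. For step (a), observe that $S$ is a district of $R\cap An(X)$, which is an initial segment of $R$. Therefore
$$\prod_{j\in(R\setminus S)_{\le i}}q_j^R=Q[R_{\le i}]\big/Q[S_{\le i}].$$
Step (a) removes no member or parent of $S$. The denominator is thus constant in the variables being integrated, and the step acts by marginalization.

When there is no trap, we next select the district of $R^*$ containing $C$. It excludes $X$, so its intersection with $D$ is ancestral in it. We marginalize to this intersection and select $C$. We have now computed $q^C$ using only chains whose index sets exclude $X$.

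For a district that is not exposed, compute $q^C$ by the ordinary reduction of Section 2.2. Its factor $Q[C]$ does not involve $x$. Writing $q_i$, $i\in D$, for the computed functions, define
$$\Phi_x(p)(v_D)=\int\prod_{i\in D}q_i\prod_{j\notin D}\varphi(v_j)\;dv_{V\setminus D}, \tag{2}$$
where $\varphi$ is a fixed positive density. In the exposed districts we freeze $v_X=x$. In the others $v_X$ remains an integration variable.

For every $x$ the integrand is a probability density on $\mathbb R^V$, and for almost every $x$ we have $\Phi_x(p)=Q[D]$. The observed chain is continuous in $x$, so Lemma 1 and Scheffé's lemma make $\Phi_x(p)$ continuous in $L^1$. Since the effect is weakly continuous, (2) is correct at every $x$.

Let $\hat p_N$ be the Gaussian kernel estimate with bandwidth $1/\log N$. Its marginals are the kernel estimates of the marginals of $p$. At each point their bias vanishes by continuity, and their random error vanishes almost surely by Hoeffding's inequality and the Borel–Cantelli lemma. By Fubini's theorem, with probability one the estimated chain converges almost everywhere, both on $\mathbb R^V$ and on the hyperplane $v_X=x_0$. Lemma 1 and Scheffé's lemma give $\Phi_{x_0}(\hat p_N)\to\Phi_{x_0}(p)$ in $L^1$. Taking the marginal on $Y$ proves sufficiency.

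### 3.2 Necessity

Suppose that $G$ has a trap, and translate $X$ so that $x_0=0$. Write $c(u)=\cos2\pi u$ and
$$\theta=E\Big[c\Big(\sum_{i\in Y}v_i\Big)\,\Big|\,do(0)\Big].$$
Assume, for a contradiction, that $\hat\theta_N\to\theta$ in probability in every smooth theory.

The idea is visible in the napkin. If a large $W$ nearly always makes $Z$ and $X$ large, then $W$ can veto the event $X\approx0$. Vetoes can select the observed cases so as to cancel a real effect, which then shows only in the rare cases where a veto fails. We forge those cases in a theory with no effect, by letting failure depend on remote digits of $W$.

**Proof Outline**

- **I.** State two algebraic lemmas and define *null* theories, in which $X$ affects nothing.
- **II.** Near a given null theory, build a smooth *decoy* with an effect of fixed size.
- **III.** Build a null *twin* of the decoy.
- **IV.** Choose the parameters so that the estimator mistakes the twin for the decoy at some sample size.
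- **V.** Repeat, and pass to a smooth limit.

**Step I: Preliminaries.**

Call a function $g\ge0$ *flat* if $\sum_{j\in\mathbb Z}g(v+j)=1$ for all $v$. Then $g\le1$, and $\int gH=\int_0^1H$ for every bounded $H$ of period 1.

From now on let $\varphi(v)=(1+e^{-v-1})^{-1}-(1+e^{-v})^{-1}$. It is positive and flat, and each of its derivatives is $O(\varphi)$. Let $\chi$ be a smooth nondecreasing function that is zero exactly on $(-\infty,0]$ and equals 1 on $[1,\infty)$.

A function is *local to $i$* if it involves only $v_i$, the parents of $i$, and variables on arcs at $i$. Several variables placed on one arc are regarded as one vector. The next two lemmas are proved in the Appendix.

**Lemma 2** *There are constants $\theta_1>0$ and $0<\tau\le1/8$, independent arc variables called* phases*, and integer linear forms $\psi_i$ ($i\in S$), local to $i$ and not involving $x$, with the following property. For every smooth, compactly supported $t$ with $|t|\le\tau$ there are local functions $H_i^t$ ($i\ne X$) such that, with*
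$$H^t=\prod_{i\ne X}H_i^t,\qquad \Gamma=\prod_{i\in S}c(\psi_i):$$

(a) *$H_i^t\ge1/6$ is smooth, with bounded derivatives of all orders. It involves $x$ only through $t(x)$, has period 1 in the other observed variables, and satisfies $\int_0^1H_i^t\,dv_i=1$.*

(b) *Averaging over the phases, $EH^t=E[(1+t(x)\Gamma)H^0]$ and $E[\Gamma H^t]=E[\Gamma H^0]$.*

(c) *If each $i\ne X$ has mechanism $g_iH_i^t$, with $g_i$ local and flat in $v_i$, then $\theta=\theta_1t(0)$.*

Put $S'=S\setminus\{X\}$. The letters $B,B'$ denote subsets of $S'$.

**Lemma 3** *For every $\delta>0$ there are independent finite-valued variables, called* switches*, on arcs within $S$, and two families of functions:*

- *$W_w^B\in[0,1+\delta]$ for $w\in S'$. This is a function of the switches at $w$, affine in $c(\psi_w)$, and it depends on $B$ only through whether $w\in B$.*
- *Bounded $\zeta_B$ and $\xi_B$ with $|\xi_B|\le\zeta_B$. These are functions of the switches at $X$, affine in $c(\psi_X)$.*

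*Averaging over the switches alone, for every $J\subseteq S'$:*

(a) *$E\prod_{w\in J}W_w^{B'}=1$.*

(b) *$E[\zeta_B\prod_{w\in J}W_w^{B'}]$ is a constant, equal to $\mathbf 1\{B=B'\}$ when $J=S'$.*

(c) *$E[\xi_B\prod_{w\in J}W_w^{B'}]=\mathbf 1\{J=S',B=B'\}\,\Gamma$.*

*Each switch is "off" with probability at least $1-\delta$. When all are off, each $W_w^B$ is a constant in $[1,1+\delta]$, and $\zeta_B=0$ for $B\ne\emptyset$.*

A *null theory* uses the phases and finitely many switches. Node $X$ has mechanism $g_X$. Every other node has mechanism $g_iH_i^0$, with $g_i$ flat in $v_i$ and $g_i=\varphi$ outside $An(X)$. We call the $g_i$ *envelopes*, and require:

**(N1)** Each $g_i$ is smooth in the observed variables and is at least $c_0\varphi(v_i)$ for some $c_0>0$. It and each of its derivatives are $O(\varphi(v_i))$, uniformly in the other arguments.

**(N2)** On some open interval $I\subseteq(-1,1)$ containing 0,
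$$g_X=\varphi(x)(h+\tilde h),\qquad|\tilde h|\le h/2,$$
where $h,\tilde h$ are local to $X$, do not involve $x$, and are bounded together with each of their derivatives. For every $J\subseteq V\setminus\{X\}$, the average of $h\prod_Jg_i$ over the switches is free of the phases, and the average of $\tilde h\prod_Jg_i$ is $\Gamma$ times a phase-free function.

Taking all $g_i=\varphi$, $h=1$ and $\tilde h=0$ gives a first null theory. We measure changes of density by
$$\|q\|_k=\max_{J\subseteq V}\ \max_{|a|\le k}\ \sup_{v_J\in[-k,k]^J}\int|\partial^a_{v_J}q|\;dv_{V\setminus J}.$$
The case $J=\emptyset$ is the $L^1$ norm.

In Steps II–IV we fix a null theory with density $p$, integers $k,N_0$, and $\gamma>0$. We produce a null theory with density $p'$ and an integer $N>N_0$ such that
$$\|p'-p\|_k<\gamma,\qquad P'(\hat\theta_N>\theta_1\tau/2)>3/4. \tag{3}$$

**Step II: The decoy.**

Take parameters $L>k+2$ and $\rho,\epsilon\in(0,1)$. Let $\lambda$ be the function $\chi(v-L)\varphi(v)$ divided by the sum of its integer translates. It is flat and is positive exactly on $(L,\infty)$.

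For each $j\in An(X)\setminus\{X\}$ choose a child $r(j)\in An(X)$. Put
$$z(v)=1-(1-\epsilon)\chi(v-L+1),\qquad z_i=\prod_{j:\,r(j)=i}z(v_j),$$
$$g_i^B=\begin{cases}\lambda(v_i)&i\in B,\\ z_ig_i+(1-z_i)\lambda(v_i)&i\notin B.\end{cases}$$
Thus the nodes in $B$ raise a veto by taking a large value, and $r$ relays it toward $X$. Let
$$\pi_B=\rho^{|B|}(1-\rho)^{|S'\setminus B|},\qquad p^{(1)}=\sum_B\pi_B\,E\Big[H^0\prod_ig_i^B\Big].$$

Take a fresh copy of Lemma 3 with $(1-\rho)(1+\delta)<1$, and put $a_w=(1-\rho)W_w^\emptyset$. In the decoy, $w\in S'$ has envelope $a_wg_w^\emptyset+(1-a_w)\lambda$, and each node outside $S$ has envelope $g_i^\emptyset$. These envelopes are flat. Their product is $\sum_B\Pi_B\prod_{i\ne X}g_i^B$, where
$$\Pi_B=\prod_{w\in S'\setminus B}a_w\prod_{w\in B}(1-a_w).$$

Let $\zeta'=\sum_{B\ne\emptyset}\zeta_B$. By Lemma 3, averaging over the new switches gives
$$E\Pi_B=\pi_B,\quad E\zeta_\emptyset\Pi_B=\alpha_B\pi_B,\quad E\xi_\emptyset\Pi_B=\beta_B\pi_B\Gamma,\quad E\zeta'\Pi_B=\alpha'_B\pi_B,$$
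with constants satisfying $\alpha_\emptyset=\beta_\emptyset=1$ and $\alpha'_\emptyset=0$. Since $1-a_w$ is bounded away from zero, $\Pi_B$ is at least a positive constant times $\prod_wW_w^B$. Hence $\alpha'_B>0$ for $B\ne\emptyset$. Define
$$\nu_B=(\alpha_B-1)/2,\qquad\mu_B=\nu_B+K\alpha'_B,\qquad\kappa_B=1+\mu_B-\beta_B.$$
All three vanish at $B=\emptyset$. Choose $K>0$ so large that, for every $B$,
$$|\nu_B|\le\mu_B/2,\qquad|\kappa_B|\le2\mu_B. \tag{4}$$

Let $b,t$ be smooth functions, compactly supported in $I$, such that:

- $\int\varphi b=\int\varphi t=0$;
- $|t|\le\tau$, and $t=\tau$ near 0;
- $b\le1$, and $b=1$ on the support of $t$.

By narrowing the positive part of $b$, we can make its negative part uniformly as small as we wish.

The decoy multiplies its envelopes by the factors $H_i^t$ and gives $X$ the mechanism
$$g_X^\emptyset+z_X\varphi(x)\Big\{b(x)\big[\tfrac12(h+\tilde h)(\zeta_\emptyset-1)+K\zeta'h\big]-t(x)\,h\,\xi_\emptyset\Big\}. \tag{5}$$
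This integrates to 1. On $I$ it is at least $z_X\varphi h/4$ when the negative part of $b$ is small, because $h+\tilde h\ge h/2$ and $\tau\le1/8$.

The decoy is smooth. Its observed density is positive, since (5) is at least a positive constant times $\varphi$ and $E\Pi_\emptyset>0$. All mechanisms and their derivatives are $O(\varphi(v_i))$, so the marginals are smooth. As structural functions we take the conditional quantiles of uniform disturbances. Each mechanism is positive on the line or exactly on $(L,\infty)$, so the implicit function theorem makes these quantiles smooth. By Lemma 2(c), the decoy has $\theta=\theta_1\tau$.

Its density is $p^{\rm dec}=p^{(1)}+d$, where
$$d=\sum_{B\ne\emptyset}\pi_B\,E\Big[z_X\varphi(x)\big\{b(\mu_Bh+\nu_B\tilde h)+t\kappa_Bh\Gamma\big\}H^0\prod_{i\ne X}g_i^B\Big]. \tag{6}$$
For $x\notin I$ this is immediate. For $x\in I$, average over the new switches. The factor of $X$ in the term indexed by $B$ becomes
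$$z_X\varphi\,\big\{(1+b\mu_B)h+(1+b\nu_B)\tilde h-t\beta_Bh\Gamma\big\}.$$
Multiply by $\prod_{i\ne X}g_i^B$ and average over the old switches. By (N2), the first summand becomes phase-free, and the other two become $\Gamma$ times phase-free functions. Lemma 2(b) therefore replaces $H^t$ by $H^0$ at the cost of adding $t(1+b\mu_B)h\Gamma$ inside the braces. Since $tb=t$, this proves (6).

**Step III: The twin.**

Let $\lambda_0(v)=\chi(v+1)-\chi(v)$, a flat function supported in $[-1,1]$. Let $u$ be a smooth function with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For numbers $m_i\ge0$ and an angle $\eta\in\mathbb R/\mathbb Z$, define
$$s_i(\eta)=L+4+m_i(1+c(\eta)),\qquad\lambda_i^*(v,\eta)=\lambda_0(v-s_i(\eta)).$$
For $j\in An(X)\setminus\{X\}$ and large $m_j$, define
$$\ell_j(v,\eta)=\frac{1-u(v-s_j(\eta))}{1-\int_0^1u(v-s_j(\eta'))\,d\eta'}.$$
Then $\ell_j\lambda_j^*=0$, $\int_0^1\ell_j\,d\eta=1$, and $\ell_j=1$ for $v\le L$. Moreover $\sup\ell_j\to1$ as $m_j\to\infty$.

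We evaluate these functions at $\eta_i=Mv_i$, for a positive integer $M$. Note that $\lambda_i^*(v,Mv)$ is flat.

In this step $W,\zeta,\xi$ refer to another fresh copy of Lemma 3, with parameter $\delta'$. Set $W_i^B=1$ outside $S'$. For $\epsilon'\in[0,1)$, the twin uses $H^0$ and the envelopes
$$g_i'=\sum_B\pi_B\big[Z_i^Bg_i^B+(1-Z_i^B)\lambda_i^*\big],\qquad Z_i^B=\epsilon'+(1-\epsilon')W_i^B\prod_{j:\,r(j)=i}\ell_j. \tag{7}$$
The factor $Z_X=Z_X^B$ does not depend on $B$. To $g'_X$ we add
$$Z_Xz_X\varphi(x)\sum_{B\ne\emptyset}\big\{b(x)\zeta_B(\mu_Bh+\nu_B\tilde h)+t(x)\kappa_Bh\,\xi_B\big\}. \tag{8}$$

*The twin is a null theory when $\epsilon'>0$.* The envelopes other than $g_X'$ are flat, and (8) integrates to zero.

For positivity, let $d_i>0$ be the minimum of $\min(c_0\varphi,\lambda)$ on $[L+3,L+5+2m_i]$, an interval containing the support of $\lambda_i^*$. On this interval $g_i^B\ge d_i$, whatever the value of $\epsilon$. Put $m_X=0$, choose the other $m_j$ in reverse topological order, and then choose $\delta'$, so that $Z_i^B\le1+d_i\le2$. Each bracket in (7) is then nonnegative at $\epsilon'=0$, and hence at least $\epsilon'g_i^B$ in general.

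By (4), the term (8) is nonnegative wherever $b\ge0$. If the negative part of $b$ is small, the mechanism of $X$ is at least $Z_Xz_X\varphi h/4$ on $I$. The bounds on derivatives are inherited from the ingredients, so (N1) holds.

Near 0, where $b=1$ and $t=\tau$, take
$$h'=Z_Xz_X\,h\Big(1+\sum_B\mu_B\zeta_B\Big),$$
$$\tilde h'=Z_Xz_X\Big[\tilde h\Big(1+\sum_B\nu_B\zeta_B\Big)+\tau h\sum_B\kappa_B\xi_B\Big].$$
Inequalities (4) and $\tau\le1/8$ give $|\tilde h'|\le h'/2$. For the averaging conditions in (N2), expand (7). Each term is a function of the observed variables, times a factor covered by the old (N2), times a factor covered by Lemma 3. The last two factors use independent switches. Neither contributes $\Gamma$ for $h'$, and exactly one does for $\tilde h'$.

*The twin imitates the decoy.* Set $\epsilon'=0$, and let $p^{(2)}$ be the density obtained without (8). We claim that
$$p^{\rm twin}=p^{(2)}+d\prod_j\ell_j. \tag{9}$$
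The $i$th bracket in (7) depends on $B$ only through whether $i\in B$, and $\pi$ is a product distribution. So the product of the sums in (7) is a single sum over $B$.

Multiply (8) by the other mechanisms and expand the brackets. Suppose a summand uses some $\lambda_j^*$. Following $r$ toward $X$, we find such a $j$ for which $r(j)$ contributes the factor $Z_{r(j)}^B$. The summand then contains $\lambda_j^*\ell_j=0$. Only the products of the terms $Z_i^Bg_i^B$ survive. Lemma 3(b,c) turns their sum into (6) times $\prod_j\ell_j$, proving (9).

Now regard the angles $\eta_j$ as free variables. In $p^{(2)}$, Lemma 3(a) replaces every $W_w^B$ by 1. Average the angles in topological order. When node $j$ is reached, the factors $\ell$ entering its mechanism have already averaged to 1, so its term $\lambda_j^*$ has disappeared. Then $\eta_j$ occurs only in $\ell_j$, which also averages to 1. Thus $p^{(2)}$ averages to $p^{(1)}$, and
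$$\int p^{\rm twin}(v,\eta)\,d\eta=p^{(1)}(v)+d(v)=p^{\rm dec}(v). \tag{10}$$

**Step IV: Choosing the parameters.** The order of the choices matters.

1. *Choose $L$ and $\rho$.* We claim that
$$\|p^{(2)}-p\|_k\le K_1\Big(\rho+\int_{L-1}^\infty\varphi\Big), \tag{11}$$
where $K_1$ depends only on $k$ and the given null theory.

   The functions $z,\ell,\lambda,\lambda^*$ are constant below $L-1$. Hence derivatives in coordinates confined to $[-k,k]$ fall only on the old envelopes and on $H^0$. Each factor, after differentiation, is bounded by a constant times $\varphi+\lambda+\lambda_i^*$, whose supremum and integral are at most 3. Discarding the terms $B\ne\emptyset$ and replacing $\pi_\emptyset$ by 1 therefore costs $O(\rho)$.

   The remaining term equals $p$ unless some coordinate is at least $L-1$. The first such coordinate in topological order keeps its old mechanism, which is $O(\varphi)$ together with its derivatives. Integrating over it gives (11). Make the bound less than $\gamma/3$, with $\rho\le2^{-k}$.

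2. *Choose $\delta$, $K$, the $m_i$ and $\delta'\le2^{-k}$, and then $b$ and $t$*, as in Steps II and III. None of these choices depends on $\epsilon$, $M$ or $\epsilon'$.

3. *Choose $\epsilon$.* The function $d$ is a polynomial in $\epsilon$. Its coefficients and their derivatives are $O(\prod_i\varphi(v_i))$. It vanishes at $\epsilon=0$: each summand in the expansion of (6) uses $\lambda$ at some node, and following $r$ toward $X$ produces a factor $\lambda(v_j)z(v_j)=0$. The product $\prod_j\ell_j$ is at most $2^n$ and is constant in each coordinate confined to $[-k,k]$. So a small $\epsilon>0$ gives $\|d\prod_j\ell_j\|_k<\gamma/3$ for every $M$.

4. *Choose $N$.* The decoy is now a fixed smooth theory. By consistency, some $N>N_0$ has $P^{\rm dec}(\hat\theta_N>\theta_1\tau/2)>3/4$.

5. *Choose $M$.* For almost every sample $v^1,\dots,v^N$, its coordinates and the number 1 are rationally independent. Weyl's equidistribution theorem and (10) then give
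$$\frac1{M_0}\sum_{M=1}^{M_0}\prod_{a=1}^Np^{\rm twin}(v^a,Mv^a)\longrightarrow\prod_{a=1}^Np^{\rm dec}(v^a)\qquad(M_0\to\infty).$$
Both sides are probability densities, so the convergence holds in $L^1$. Hence $P^{\rm twin}(\hat\theta_N>\theta_1\tau/2)>3/4$ for some $M$.

6. *Choose $\epsilon'$.* The density of the twin is a polynomial in $\epsilon'$ with coefficients of finite norm. For small $\epsilon'>0$ the twin is therefore a null theory satisfying (3).

**Step V: The limit.**

Start from the first null theory and $N_0=1$. Applying (3) repeatedly gives null theories with densities $p_k$, and integers $N_1<N_2<\cdots$, such that
$$\|p_k-p_{k-1}\|_k<\frac{2^{-k}}{4N_{k-1}},\qquad P_k(\hat\theta_{N_k}>\theta_1\tau/2)>3/4.$$
The $p_k$ converge pointwise and in $L^1$ to a density $p_\infty$. They also converge in $L^1$ on each coordinate slice, and their marginals converge locally uniformly with all derivatives. Thus all marginals of $p_\infty$ are smooth.

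We must show that $p_\infty$ comes from a theory. Retain the switches of all the twins. By the Borel–Cantelli lemma, almost surely only finitely many are on. Fix such a realization and a bounded set of parent values.

At all late stages $k$, the factors $z$ and $\ell$ equal 1 on this set and (8) vanishes. Envelopes outside $S'$ then stop changing. An envelope in $S'$ changes by $O(2^{-k})$ in absolute sum over each coset $v+\mathbb Z$. On $(-\infty,k]$ it is merely multiplied by a positive constant $1+O(2^{-k})$.

The limiting envelopes of nodes other than $X$ are therefore flat. On each half-line $(-\infty,R]$, every limiting mechanism is a positive constant times a mechanism from a finite stage. Its distribution function is consequently smooth with positive derivative, and its quantiles are smooth in the parents. Where a node sees infinitely many switches on, a null event, we give it the envelope $\varphi$.

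These mechanisms define a theory with an everywhere positive density. By Fatou's lemma this density is at most $p_\infty$. Both integrate to 1, so $p_\infty$ is a positive version of it, and the theory is smooth. No other mechanism involves $x$, and Lemma 2(c) gives $\theta=0$. However, for every $k$,
$$P_\infty(\hat\theta_{N_k}>\theta_1\tau/2)\ge\tfrac34-N_k\|p_\infty-p_k\|_{L^1}\ge\tfrac12.$$
This contradicts consistency and completes the proof. □

**Remark.** The construction used consistency only at the decoys. Thus, if an estimator is consistent in all smooth theories with $\theta=\theta_1\tau$, there is a smooth theory in which $X$ influences nothing and the estimator keeps reporting at least half that value. It does so with probability at least $1/2$ at infinitely many sample sizes.

## 4 Remarks on Scope

The following corollaries relate Theorem 1 to earlier criteria and to averaged effects.

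**Corollary 1** *If the effect is given by an expression assembled from the four conditions of [Galles and Pearl, 1995], then it is estimable at every $x_0$ over the regular theories. The same holds under the identifiability condition of [Tian and Pearl, 2002] that no dashed path in $G[An(Y)]$ joins $X$ to one of its children.*

**Corollary 2** *Every identifiable effect has an estimator such that, in every regular theory,*
$$\int\big\|\hat P_N(\cdot|\hat x)-P(\cdot|\hat x)\big\|_{TV}\,\varphi(x)\,dx\to0\quad\text{almost surely.}$$

**Proof of Corollary 1**

The expressions in question are $p(y)$, $p(y|x)$,
$$\int p(z_2)\,p(z_1|x,z_2)\,p(x'|z_2)\,p(y|z_1,z_2,x')\,dz_1\,dz_2\,dx',$$
and, recursively, $\int p(y|x,b)\,p(b|\hat x)\,db$. Each is a marginal of a probability density formed by multiplying observed conditional densities, with $x$ appearing only as a conditioning value. By Scheffé's lemma the expression is continuous in $x$, and hence correct at every $x$. Substituting $\hat p_N$ gives a consistent estimate, as in Section 3.1. The second claim holds because a trap contains a dashed path of the excluded kind. □

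**Proof of Corollary 2**

Compute every $q^C$ from $\hat p_N$ by the ordinary reduction, without freezing $v_X$. By Lemma 1 and Scheffé's lemma, the integrand of (2) converges in $L^1$ to $Q[D]\prod_{j\notin D}\varphi(v_j)$. Take the marginal on $\{X\}\cup Y$ and divide by $\varphi(x)$. □

Thus every identifiable effect at $x_0$ is an iterated limit of estimates: average over a window around $x_0$, let $N$ grow, and then shrink the window. In a diagram with a trap, no rule for choosing the window from the data merges these two limits into one for all smooth theories.

## 5 Complexity Analysis

Let $m$ be the number of arrows and arcs. The criterion can be tested as follows.

1. Compute $D$, its districts, and $S$, in time $O(n+m)$.
2. Run the reduction of Section 2.2 for each district of $D$. If one fails, the effect is not identifiable.
3. Run steps (a) and (b) of Section 3.1 for each exposed district. If some $R^*$ is a single district, return it as a trap.
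4. Otherwise, return the sequence of selections and marginalizations that defines the estimator (2).

There are at most $n$ districts. Each reduction has at most $n$ rounds, and each round takes time $O(n+m)$. The test therefore runs in time $O(n^2(n+m))$. This bound does not include evaluating the integrals in (2).

## 6 Conclusions

For a single real-valued action, identifiability and consistent estimability are different properties of the diagram. They agree on the effects expressed by the formulas of Galles and Pearl. Over regular or smooth theories, an identifiable effect fails to be estimable exactly when the diagram has a trap.

The counterexamples use unbounded domains, overlap that deteriorates in the tails, and derivatives with no global bound. The lower bound makes no claim about classes that exclude these features. It does show that a learner facing a trap needs some assumption beyond the diagram, positivity and smoothness.

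## 7 Appendix

**Proof of Lemma 2**

Let $F$ be a trap for $C$. For $j\in D\setminus Y$ choose a child $n(j)\in D$. For $j\in F\setminus(C\cup S)$ choose a child $n'(j)\in F$. Put
$$\omega_i=v_i-\sum_{j:\,n(j)=i}v_j\quad(i\in D),\qquad\Omega=\sum_{i\in C}\omega_i.$$
Then $\sum_D\omega_i=\sum_Yv_i$.

Take a spanning tree of dashed arcs on $F$ and another on $C$. Orient both trees, and give each edge of each tree its own uniform phase in $[0,1]$. Let $A_i$ be the sum of the incoming phases minus the outgoing phases at $i$ in the first tree. Define $A'_i$ likewise for the second tree. For $i\in F$, set
$$\psi_i=A_i+\mathbf 1\{i\in C\}\,\omega_i+\mathbf 1\{i\notin C\cup S\}\,2v_i-2\sum_{j:\,n'(j)=i}v_j.$$
These forms are local, do not involve $x$, and sum to $\Omega$.

Expand a product of cosines into exponentials. A tree edge with exactly one endpoint in the product makes the average zero. An edge with both endpoints forces their exponents to have equal signs. Hence
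$$E\prod_{i\in J}c(\psi_i)=\begin{cases}0&\emptyset\ne J\subsetneq F,\\2^{1-|F|}c(\Omega)&J=F.\end{cases} \tag{12}$$
The same holds for the forms $\omega_i+A_i'$, with $C$ in place of $F$.

Let $a_1=3^{-|C|}2^{1-|C|}$, $a_2=3^{-|F\setminus S|}2^{1-|F|}$ and $\tau=\min(1/8,a_1/a_2)$. Choose a child $i_0\in C$ of $X$. Put $e_{i_0}=a_2t(x)/a_1$, and $e_i=1$ for the other $i\in C$. Define
$$H_i^t=\Big(1+\tfrac12\mathbf 1\{i\in D\setminus C\}\,c(\omega_i)\Big)\Big(1+\tfrac13\mathbf 1\{i\in F\setminus S\}\,c(\psi_i)+\tfrac13\mathbf 1\{i\in C\}\,e_i\,c(\omega_i+A_i')\Big).$$
Every cosine here has nonzero frequency in $v_i$. When both parentheses contain a cosine, the frequencies are 1 and 2. This gives (a).

Let $\Theta=\prod_{i\in D\setminus C}(1+\tfrac12c(\omega_i))$. By (12),
$$EH^t=\Theta\,\big(1+a_2t(x)c(\Omega)\big),\qquad E[\Gamma H^t]=a_2\Theta\,c(\Omega).$$
For the first identity, no term using a $\psi_i$ survives, because $F\setminus S\ne F$. For the second, every node of $F\setminus S$ must contribute its $\psi_i$. This includes $i_0$, which is not an ancestor of $X$, so no term using the second tree survives. Part (b) follows.

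For (c), fix $x=0$ and sum over the integer parts of the other variables in reverse topological order. Flatness removes the envelopes, so the fractional parts have density $EH^t$. The map $v_D\mapsto\omega$ is triangular with unit diagonal and preserves uniform measure on the torus. Therefore
$$\theta=\int c\Big(\sum_D\omega_i\Big)\,\Theta\,\big(1+a_2t(0)c(\Omega)\big)\,d\omega=\tfrac12\,a_2\,4^{-|D\setminus C|}\,t(0).\qquad\square$$

**Proof of Lemma 3**

Root a spanning tree of dashed arcs on $S$ at $X$, and let $\delta_0=\delta/(1+\delta)$. The switch on an edge $e$ is off with probability $1-\delta_0$. Otherwise it shows a uniformly random label $B\subseteq S'$ and an independent fair sign $\sigma_e$.

Suppose the edge above $w$ shows $B$. If all edges immediately below $w$ also show $B$, and $B'$ agrees with $B$ on the membership of $w$, put
$$W_w^{B'}=\tfrac12\Big(1+c(\psi_w)\prod_{e\ni w}\sigma_e\Big).$$
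Otherwise put $W_w^{B'}=0$.

When the edge above $w$ is off, give $W_w^{B'}$ the value that makes its average over that switch equal to 1. This value lies in $[1,1+\delta]$ and involves neither $\psi_w$ nor any sign. Finally, put
$$\zeta_B=\big(2^{|S'|+1}/\delta_0\big)^{|S'|}\,\mathbf 1\{\text{all edges at }X\text{ show }B\},\qquad\xi_B=\zeta_B\,c(\psi_X)\prod_{e\ni X}\sigma_e.$$

For (a), take a node of $J$ nearest the root. The switch above it occurs in no other factor, so averaging over that switch removes the node. Repeat.

For (b) and (c), condition on the labels and on which switches are off. Each $W_w^{B'}$ is then a constant plus a multiple of the signed term $c(\psi_w)\prod_{e\ni w}\sigma_e$. A product of signed terms over a nonempty proper subset of $S$ contains some sign exactly once, so its mean is zero. Thus only the constant term survives in (b), and only the product over all of $S$ survives in (c).

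When $J=S'$, a nonzero contribution requires $B'=B$ and, by induction from the root, that every edge show $B$. This has probability $(\delta_02^{-|S'|})^{|S'|}$. Together with the factor $2^{-|S'|}$ from the $W$'s, it cancels the constant in $\zeta_B$. The remaining assertions follow from the definitions. □
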